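\documentclass{amsart}
\usepackage{amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\slope}{slope}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Gr}{\mathrm{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\m}{\mathfrak{m}}
\renewcommand{\phi}{\varphi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

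\begin{document}
\title[Estimation on flag manifolds]{Estimation on Flag Manifolds:\\ Critical Sample Sizes and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every flag manifold of a real semisimple group carries a family of distributions indexed by the symmetric space of the group. We prove that, for almost all samples, the maximum likelihood estimate exists if and only if the stabilizer of the sample is reductive, and is unique if and only if the stabilizer is compact.

Auderset, Mazza and Ruh found that four random planes in $\R^4$ have a unique estimate with probability strictly between $0$ and $1$. We show that this is the only such case in their Grassmannian model. We then determine all such cases with $n\ge6$ observations, for all flag manifolds of all simple groups. They occur only for Hermitian forms of signature $(p,q)$, where they fill an interval of sample sizes. For isotropic $r$-planes and large rank, the probability passes abruptly from $0$ to $1$ at $n=2/\bigl(1-\sqrt{(1-r/p)(1-r/q)}\bigr)$.
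\end{abstract}
\maketitle

\section{Introduction}
Many statistical models for directions, subspaces and flags have a common origin. A semisimple group $G$ acts on a compact sample space $G/P$, and the translates of the uniform distribution form a family indexed by the symmetric space $G/K$. Examples are the Cauchy laws, the angular Gaussian laws behind Tyler's estimator \cite{tyler}, and the matrix angular Gaussian laws \cite{chikuse}. In all these models the negative log-likelihood is a sum of Busemann functions \cite{FR}. It has a unique minimum exactly when the sample satisfies a family of stability inequalities \cite{KLM}. Whether a random sample does so is, on its face, a problem of real Schubert calculus.

Auderset, Mazza and Ruh \cite{AMR} took up this problem for the Grassmannian $\Gr(m,r)$ of $r$-planes in $\R^m$ or $\C^m$. They proved that $n>m^2/r(m-r)$ observations almost surely suffice. They also discovered that four planes in $\R^4$ have a unique estimate with a probability that is neither $0$ nor $1$. We call a sample size with this property \emph{critical}. They compared their example with logistic regression \cite{AA}, for which Cand\`es and Sur \cite{CS} have since located a sharp phase transition. Three questions arise. What causes critical sizes? Where do they occur? Is there a phase transition behind them?

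Later work treats large samples in the Grassmannian model \cite{CM} and exact thresholds for Kronecker covariances \cite{DKH,AKRS,DM}. In the latter model two real $2\times2$ matrices show the same phenomenon. The quiver methods that give these thresholds are tied to the general linear groups.

We answer the three questions for arbitrary symmetric spaces. First, symmetry is almost surely the only obstruction: the estimate is unique as soon as the sample has a compact stabilizer. Critical sizes therefore occur when the generic stabilizer appears in both compact and noncompact real forms. Second, the example of \cite{AMR} is the only one in its model. Among all simple groups, critical sizes $n\ge6$ occur only for $\mathrm{SO}(p,q)$, $\mathrm{SU}(p,q)$ and $\mathrm{Sp}(p,q)$. For isotropic flags whose largest member has dimension $r<q\le p$, they are the sizes with
\[
q+r\le nr\le p+q-2 .
\]
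Third, there is a phase transition. As $q\to\infty$, uniformly in $p$ and $r$, the probability of a unique estimate passes from $0$ to $1$ at
\begin{equation}\label{nstar}
n_*=\frac{2}{1-\sqrt{(1-r/p)(1-r/q)}} .
\end{equation}
Outside the model of \cite{AMR}, we do not list all critical cases with $n\le5$, although the stabilizer criterion applies to them.

For $\mathrm{SL}_m(\C)$, the uniqueness criterion amounts to Schofield's characterization of Schur roots \cite[Theorem 6.1]{schofield}, read through \cite{king}. Popov's criterion \cite{popov} is an affine relative. Our proof carries Schofield's count over to all real semisimple groups by filtering the tangent space, a device used by Belkale and Kumar \cite{BK}. For complex groups, the number of points needed for a finite generic stabilizer was studied in \cite{BGS}. We use that work for the exceptional groups, and it overlaps with the complex cases of Section~\ref{critical}.

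Section~\ref{model} describes the model. Section~\ref{existence} states the criterion (Theorem~\ref{main}) and settles the Grassmannian model (Theorem~\ref{grass}). The criterion is proved in Section~\ref{infinity}. Section~\ref{critical} classifies the critical sizes (Theorem~\ref{classification}), and Section~\ref{transition} establishes the phase transition (Theorem~\ref{phase}).

\section{The statistical model}\label{model}
\subsection{Distributions on flag manifolds}
Let $G$ be a connected semisimple Lie group with finite centre, $K$ a maximal compact subgroup, and $S=G/K$ the symmetric space, with base point $o$. Let $\g=\mathfrak k\oplus\s$ be the Cartan decomposition, so that the geodesics through $o$ are the curves $e^{t\xi}o$ with $\xi\in\s$.

A \emph{flag manifold} is a space $\Fl=G/P$, where $P$ is a proper parabolic subgroup. It has a unique $K$-invariant probability measure $\mu_o$. The model consists of the measures
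\[
\mu_\Sigma=g_*\mu_o\qquad(\Sigma=go\in S).
\]
For $G=\mathrm{SL}_m(\F)$ and $\Fl=\Gr(m,r)$, with $\F=\R$ or $\C$, this is the model of \cite{AMR}.

\subsection{Maximum likelihood estimates}
For $b\in\Fl$, let $\p_b$ be the Lie algebra of the stabilizer of $b$, and put
\begin{equation}\label{jac}
\ell_b(go)=-\log\frac{d\mu_{go}}{d\mu_o}(b)=-\log\operatorname{Jac}(g^{-1})(b),
\end{equation}
the Jacobian being taken with respect to $\mu_o$. By the classical formula for the Poisson kernel, $\ell_b$ is a positive multiple of the Busemann function of a ray $e^{tv}o$, where the centralizer of $v$ lies in $\p_b$ (see \cite{FR,KLM} for background). The Hessian of this Busemann function at $o$ is the restriction of $|\ad v|$ to $\s$. Hence $\ell_b$ is real analytic and convex, and it can be affine on $e^{t\xi}o$ only if $\xi\in\p_b$.

An \emph{estimate} of a sample $x=(x_1,\dots,x_n)\in\Fl^n$ is a minimizer of $\ell_x=\sum_i\ell_{x_i}$. Changing the base point only adds a constant to $\ell_x$. By convexity and analyticity, the whole geodesic through two estimates consists of estimates.

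Let $\pi_n$ be the probability that $n$ independent observations with law $\mu_\Sigma$ have exactly one estimate. This event is $G$-invariant, so $\pi_n$ does not depend on $\Sigma$. The size $n$ is \emph{critical} if $0<\pi_n<1$.

\section{Existence and uniqueness of the estimate}\label{existence}
Let $H$ be the subgroup of $G$ fixing each $x_i$, and $\h=\bigcap_i\p_{x_i}$ its Lie algebra. We call $H$ \emph{reductive} if $\h$ is stable under some Cartan involution of $\g$.

\begin{theorem}\label{main}
The following holds for every $G$, $\Fl$ and $n$, and almost all samples $x\in\Fl^n$. An estimate exists if and only if $H$ is reductive. In that case the estimates form one orbit of the identity component $H^0$. There is a unique estimate if and only if $H$ is compact.
\end{theorem}

The proof is given in the next section. It applies equally when the observations belong to different flag manifolds of $G$.

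\begin{corollary}\label{cor}
If an equivariant estimator is defined on a $G$-invariant set of samples, then almost all samples in this set have a unique maximum likelihood estimate. If $G$ is a complex group, no size is critical.
\end{corollary}
\begin{proof}
The value of an equivariant estimator at $x$ is fixed by $H$, so $H$ is compact. In the complex case $H$ is compact if and only if $\h=0$, which is a Zariski open condition on $x$.
\end{proof}

\begin{example}
Let $\Fl$ be the manifold of Lagrangian subspaces of $\R^{2q}$, and $n=3$. The first two subspaces are almost surely complementary. The third is then the graph of a symmetric matrix, and $H$ is the orthogonal group of this matrix. So an estimate exists almost surely, and it is unique when the matrix is definite, that is, when the Maslov index is $\pm q$. Thus \emph{the size $3$ is critical for every $q\ge2$.}
\end{example}

\begin{example}\label{linear}
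Let $G=\mathrm{SL}_m(\F)$ with $\F=\R$, $\C$ or $\HH$. A sample is a family of flags in $\F^m$. Let $\A$ be the algebra of endomorphisms preserving these flags. If $\A$ is a division algebra, its units are compact modulo positive scalars. If $\A$ contains a singular element $a\ne0$, the units $1+ta$ have unbounded condition number. Hence \emph{$H$ is compact if and only if $\A$ is a division algebra.}
\end{example}

This gives the complete answer in the model of \cite{AMR}.

\begin{theorem}\label{grass}
For the real or complex Grassmannian $\Gr(m,r)$, put $\Delta=m^2-nr(m-r)$. Then $\pi_n=1$ if $\Delta<0$ or $\Delta=1$, and $\pi_n=0$ if $\Delta\ge2$.

The case $\Delta=0$ means $n=4$ and $m=2r$. Then $\pi_4=1$ if $r=1$, and $\pi_4\approx0.137$ if $r=2$ and $\F=\R$. In all other cases $\pi_4=0$.
\end{theorem}
\begin{proof}
The case $\Delta<0$ is the theorem of \cite{AMR} quoted in the introduction.

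For $\Delta>0$ we show by induction on $m$, allowing $0\le r\le m$, that almost surely $\A$ is a division algebra if and only if $\Delta=1$. Passing to annihilators, we may assume $r\le m/2$. If $r=0$, then $\A$ is the full matrix algebra and $\Delta=m^2$. If $r\ge1$, put $m'=nr-m$. Then $\Delta>0$ gives $m'<m$, and
\[
(m-r)(m'-r)=r^2-\Delta .
\]
Suppose $m'<r$, so that $\Delta\ge2$. The subspaces $U_1,\dots,U_{n-1}$ of the sample do not span $\F^m$. So $\A$ contains a map of rank one that kills them and has its image in $U_n$.

Suppose $m'\ge r$. We use the castling transform \cite{SK}. Write $U_i$ as the range of a Gaussian $m\times r$ matrix, and let $L$ be the kernel of the resulting map $(\F^r)^n\to\F^m$. Then $\A$ is the algebra of block diagonal maps preserving $L$. The subspace $L$ is uniformly distributed of dimension $m'$, so it is also the range of a Gaussian $nr\times m'$ matrix. Its $n$ projections to $\F^r$ are onto, and their kernels form a uniform sample in $\Gr(m',m'-r)$. This sample has the same $\A$ and the same $\Delta$, which completes the induction.

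If $\Delta=0$ and $r/m=a/b$ in lowest terms, then $a(b-a)$ divides $b^2$. So $m=2r$ and $n=4$. In suitable coordinates the sample consists of the two summands of $\F^r\oplus\F^r$, the diagonal, and the graph of a matrix $C$ with distinct eigenvalues. Then $\A=\F[C]$. This is a field exactly when $r=1$, or when $r=2$, $\F=\R$ and $C$ has no real eigenvalue.

For $r=2$, the real eigenlines of $C$ correspond to the real lines meeting the four given lines in projective space. Their number is $0$ or $2$, and its mean is the constant $\operatorname{edeg}G(2,4)\approx1.726$ of \cite{BL}. Hence $\pi_4=1-\frac12\operatorname{edeg}G(2,4)$.
\end{proof}

\section{The likelihood at infinity}\label{infinity}
Fix a sample $x$. Write $\p_i=\p_{x_i}$, and let
\[
\iota:\g\longrightarrow T=\bigoplus_{i=1}^n\g/\p_i
\]
be the diagonal map. Its kernel is $\h$.

For $\xi\in\s$, let $\g^{\ge c}$ and $\g^{>c}$ be the sums of the eigenspaces of $\ad\xi$ with eigenvalues $\ge c$ and $>c$. This filtration induces one on the subspace $\h$, on each quotient $\g/\p_i$, and hence on $T$. The \emph{degree} of a filtered space $E$ is
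\[
\deg E=\sum_c c\,\dim(E^{\ge c}/E^{>c})=\int_0^\infty\bigl(\dim E^{\ge c}-\codim_E E^{>-c}\bigr)\,dc .
\]
In particular $\deg\g=\tr\ad\xi=0$. Put
\[
\slope(\xi)=\lim_{t\to\infty}t^{-1}\ell_x(e^{t\xi}o).
\]
If the slope is positive on the nonzero vectors of a subspace $\m\subseteq\s$, then $\ell_x$ tends to infinity on $e^{\m}o$. Indeed, if $\ell_x$ were bounded above on an unbounded sequence there, convexity would bound it on a limiting ray. For $\m=\s$, it follows that the estimate exists and is unique.

\begin{lemma}\label{slope}
We have $\slope(\xi)=\deg T$ and $\iota(\xi)\in T^{>0}$. The slope is linear on every closed Weyl chamber in $\s$.
\end{lemma}
\begin{proof}
Take a closed chamber containing $\xi$ in a maximal abelian subspace $\mathfrak a\subseteq\s$, and let $\mathfrak n$ be the sum of the positive root spaces. By the Bruhat decomposition, $x_i=u_iy_i$, where $u_i\in\exp\mathfrak n$ and $y_i$ is fixed by $\exp\mathfrak a$. In the product
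\[
e^{-t\xi}=(e^{-t\xi}u_ie^{t\xi})\,e^{-t\xi}\,u_i^{-1},
\]
the first factor stays bounded for $t\ge0$. So \eqref{jac} gives
\[
\slope(\xi)=\sum_i\tr(\ad\xi\mid\g/\p_{y_i}),
\]
which is linear on the chamber. The map $\Ad u_i$ preserves the filtration of $\g$. It therefore identifies $\g/\p_{y_i}$ with $\g/\p_i$ as filtered spaces, and the slope equals $\deg T$. Finally, $\Ad(u_i)\xi$ belongs both to $\p_i$ and to $\xi+\g^{>0}$. Thus $\iota(\xi)\in T^{>0}$.
\end{proof}

Call $x$ \emph{general} if the diagonal map
\begin{equation}\label{onto}
\g\longrightarrow\bigoplus_{i=1}^n\g/(\p_i+\q)
\end{equation}
is onto for every parabolic subalgebra $\q$.

\begin{lemma}
Almost all samples are general.
\end{lemma}
\begin{proof}
Up to conjugacy there are finitely many parabolic subgroups $Q$, and each has finitely many orbits in $\Fl$. For each $Q$ and each product $Y$ of $n$ such orbits, consider the action map $G\times Y\to\Fl^n$. If \eqref{onto} is not onto for the Lie algebra of $gQg^{-1}$, then $(g,g^{-1}x)$ is a critical point of one of these maps, with value $x$. Apply Sard's theorem.
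\end{proof}

\begin{proposition}\label{key}
Suppose that $x$ is general and that the Killing form of $\g$ is nondegenerate on $\h$. Then $\slope(\xi)\ge0$ for all $\xi\in\s$. If $\slope(\xi)=0$, then $\h$ meets $\xi+\g^{>0}$.
\end{proposition}
\begin{proof}
Let $c>0$. Since $\iota$ respects the filtrations and has kernel $\h$,
\begin{equation}\label{plus}
\dim T^{\ge c}\ge\dim\g^{\ge c}-\dim\h^{\ge c}.
\end{equation}
Apply \eqref{onto} with $\q=\g^{\ge0}$. It shows that $\g\to T/T^{>-c}$ is onto. This map kills $\h+\g^{>-c}$, so
\[
\codim_T T^{>-c}\le\codim_\g\g^{>-c}-\codim_\h\h^{>-c}.
\]
Subtracting and integrating over $c$, we get $\deg T\ge-\deg\h$. The spaces $\h^{\ge c}$ and $\h^{>-c}$ are orthogonal for the Killing form. Hence $\dim\h^{\ge c}\le\codim_\h\h^{>-c}$, and $\deg\h\le0$. This proves the first assertion.

If the slope is zero, then \eqref{plus} is an equality for almost all $c>0$. Taking $c$ small gives $\iota(\g^{>0})=T^{>0}$. By Lemma~\ref{slope}, $\iota(\xi)=\iota(\zeta)$ for some $\zeta\in\g^{>0}$. Then $\xi-\zeta\in\h$.
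\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $x$ be general. By the chain rule,
\begin{equation}\label{cocycle}
\ell_x(h\Sigma)=\ell_x(\Sigma)+\chi(h)\qquad(h\in H),
\end{equation}
where $\chi(h)=\ell_x(ho)$ is a continuous homomorphism $H\to\R$.

Suppose that an estimate exists, and take it as base point. As $\ell_x$ is bounded below, $\chi=0$. Write $h\in H$ as $e^\xi k$, with $\xi\in\s$ and $k\in K$. Both $o$ and $e^\xi o$ are estimates, so $\ell_x$ is constant on $e^{t\xi}o$. Each of its convex summands is then affine on this geodesic, whence $\xi\in\h$ and $k\in H$. Thus $H$ is stable under the Cartan involution at $o$. If the estimate is unique, then $H\subseteq K$.

Conversely, suppose that $H$ is reductive. Choose $o$ so that $\h$ is stable under its Cartan involution, and so that $H\subseteq K$ if $H$ is compact. Then Proposition~\ref{key} applies. For $\xi\in\h\cap\s$, the slopes of $\pm\xi$ are $\pm\chi(e^\xi)$, so both vanish. Since $\chi$ also vanishes on $H\cap K$, the function $\ell_x$ is $H^0$-invariant.

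The orbit $Z=H^0o$ is a closed totally geodesic submanifold. Its normal space at $o$ is $\m=\s\cap\h^\perp$, and projection to $Z$ shows that $S=H^0e^\m o$. Let $0\ne\xi\in\m$. Every element of $\xi+\g^{>0}$ has Killing product $|\xi|^2>0$ with $\xi$, so none of them belongs to $\h$. By Proposition~\ref{key}, $\slope(\xi)>0$. Hence $\ell_x$ attains its minimum, and all estimates lie within a bounded distance of $Z$.

Suppose that two distinct estimates have the same projection $z\in Z$. On the geodesic through them, the distance to $Z$ is convex and bounded, hence equal to a constant $d$. On the segment between them, the distance to $z$ is at least $d$, and by convexity it is at most $d$. This contradicts the strict convexity of the squared distance to $z$. So the projection maps the set of estimates injectively and $H^0$-equivariantly to the orbit $Z$. The estimates therefore form one orbit, which is a point when $H$ is compact.
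\end{proof}

\section{The critical sample sizes}\label{critical}
\begin{theorem}\label{classification}
Let $G$ be a noncompact simple group, $\Fl$ any of its flag manifolds, and $n\ge6$. The size $n$ is critical if and only if, up to local isomorphism, $G$ is $\mathrm{SO}(p,q)$, $\mathrm{SU}(p,q)$ or $\mathrm{Sp}(p,q)$, and $\Fl$ consists of isotropic flags whose largest member has a dimension $r$ such that
\[
r<q\le p,\qquad q+r\le nr\le p+q-2 .
\]
\end{theorem}

We treat in turn the groups preserving a form, the special linear groups, and the exceptional groups.

Let $G$ be the simple group attached to a nondegenerate form on $\F^m$. The real dimension of the space of $d\times d$ matrices whose symmetry is opposite to that of the form is $i_\F\,d(d-\eta)/2$. Here $i_\F=\dim_\R\F$, and $\eta$ is as follows.
\begin{center}
\begin{tabular}{lc}
form & $\eta$\\ \hline
symmetric, over $\R$ or $\C$ & $1$\\
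skew-Hermitian over $\HH$ & $1/2$\\
Hermitian over $\C$ & $0$\\
Hermitian over $\HH$ & $-1/2$\\
alternating, over $\R$ or $\C$ & $-1$
\end{tabular}
\end{center}
Real symmetric forms also count as Hermitian below.

A point of $\Fl$ is a flag of totally isotropic subspaces. Let $r$ be the dimension of its largest member. By the isomorphisms in low rank and triality, we lose no pair $(\g,\Fl)$ by assuming
\begin{equation}\label{low}
m\ge7\text{ and }(m,r)\ne(8,4)\ \text{ if }\eta=1,\qquad m\ge5\ \text{ if }\eta=1/2 .
\end{equation}
Let $U_1,\dots,U_n$ be the largest members of the flags of a sample, and put
\[
W=(U_1+\dots+U_n)^\perp .
\]

\begin{proposition}\label{forms}
Assume \eqref{low}. Let $n\ge6$, or let $n=5$ and $m\ge13$. If $nr\ge m$, then $\pi_n=1$. If $nr<m$, then almost surely there is a unique estimate if and only if $W$ has no nonzero isotropic vector. More precisely:
\begin{itemize}
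\item for alternating forms, $\pi_n$ is the indicator of $nr\ge m$;
\item for complex symmetric and quaternionic skew-Hermitian forms, $\pi_n$ is the indicator of $nr\ge m-1$;
\item for Hermitian forms of signature $(p,q)$ with $q\le p$, we have $\pi_n>0$ exactly when $nr\ge q+r$, and $\pi_n=1$ exactly when $r=q$ or $nr\ge m-1$.
\end{itemize}
\end{proposition}

The first step is a count of conditions in the spirit of \cite[Section 5]{AMR}.

\begin{lemma}\label{count}
Almost all samples of $n$ isotropic $r$-planes have a compact stabilizer if $nr\ge m$ and the hypotheses of Proposition~\ref{forms} hold. The same is true, without these hypotheses, if $nr=m$ and $n\ge5$.
\end{lemma}
\begin{proof}
It suffices to show that a general sample has positive slopes. Every $\xi\in\s$ is a nonnegative combination of elements of the same closed chamber that act on $\F^m$ with eigenvalues $1,0,-1$. By Lemma~\ref{slope}, we may assume that $\xi$ is such an element, with multiplicities $s$, $m-2s$, $s$, where $1\le s\le m/2$.

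Let $U$ be a $\xi$-stable isotropic $r$-plane on which the eigenvalues $1$ and $-1$ have multiplicities $d$ and $t-d$. On $U^\perp/U$ both have multiplicity $s-t$. Hence
\begin{equation}\label{range}
0\le t\le\min(r,s),\qquad r\le m/2-s+t .
\end{equation}
The tangent space at $U$ is an extension of the space of forms of opposite symmetry on $U$ by $\Hom(U,U^\perp/U)$. In units of $i_\F$, the trace of $\xi$ on it is $(t-2d)(m-r-\eta)$, and its negative eigenspaces have total dimension
\[
c(d,t)=d(m-r-s)+(r-t)(s-t)+d(d-\eta)/2 .
\]
In the same units, $\g/\g^{\ge0}$ has dimension
\[
D=D(s)=s(M-3s/2),\qquad\text{where } M=m-\eta/2 .
\]

Suppose that $\slope(\xi)\le0$. Attach $(d_i,t_i)$ to the fixed points $y_i$ in the proof of Lemma~\ref{slope}, and let $(d,t)$ now denote their average. Then $d\ge t/2$ and \eqref{range} holds, while \eqref{onto} gives $\sum_ic(d_i,t_i)\le D$. The function $c$ is convex. It is nondecreasing in $d$ for $d\ge t/2$, because either $m>r+s$ or $t=r\ge1$. Thus $nF\le D$, where
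\[
F=c(t/2,t)=\frac D3-\kappa w+\frac{w^2}2,\qquad \kappa=\frac M3-r,\quad w=s-\frac{3t}2 .
\]
We show that in fact $nF>D$. This is clear if $\kappa w\le0$.

Suppose that $\kappa>0$. We have $s-3r/2\le w\le s$, and there are three cases.
\begin{itemize}
\item If $s\le\kappa$, then $F$ is at least its value $rs$ at $w=s$, and $nrs\ge ms>D$.
\item If $\kappa\le s\le\kappa+3r/2$, then $D(s)\ge D(\kappa)$, since $D$ is concave and $D(\kappa+2r)=D(\kappa)$. So
\[
nF-D\ge\Bigl(\frac n3-1\Bigr)D(\kappa)-\frac{n\kappa^2}2=\kappa\Bigl(nr-\frac{3r}2-\frac M2\Bigr)>0 .
\]
\item If $s\ge\kappa+3r/2$, then $F$ is at least its value at $t=r$. Thus
\[
F\ge\frac r2\Bigl(M-s-\frac{3r}4\Bigr)>\frac r2\Bigl(M-\frac{3s}2\Bigr),
\]
and $nr/2\ge s$ gives $nF>D$.
\end{itemize}
This covers the case $nr=m$, in which $\kappa>0$.

Suppose finally that $\kappa<0$ and $-s/2\le w<0$. The second inequality in \eqref{range} gives
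\[
F\ge\frac D3+w\Bigl(\frac m2-\frac M3-\frac s3\Bigr)-\frac{w^2}6 .
\]
The right side is concave in $w$. It equals $D/3$ at $w=0$ and $(D-\eta s/2)/4$ at $w=-s/2$. So it is enough that
\[
(n-4)D/s>n\eta/2 .
\]
This is clear for $\eta\le0$. For $n=5$ and $m\ge13$ it follows from $D/s\ge m/4-\eta/2$. For $n\ge6$ it follows from $D/s>3\eta/2$. Under \eqref{low}, this last inequality fails only for $\eta=1$, $m=8$, $s=4$, where equality holds. But there $t\le r\le3$, so $w>-s/2$, and again $nF>D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{forms}]
The stabilizer of the flags is contained in that of the $U_i$. So the case $nr\ge m$ follows from Lemma~\ref{count} and Theorem~\ref{main}.

Let $nr<m$. If the form is alternating, the transvections along a vector of $W$ fix the sample, and $\pi_n=0$.

For the other forms, $E=U_1+\dots+U_n$ is almost surely nondegenerate of dimension $nr$. By analyticity, one example suffices to see this. Take $r$ mutually orthogonal nondegenerate subspaces of dimension $n$, each containing a nonzero isotropic vector. Choose a basis of isotropic vectors in each, and let $U_i$ be spanned by the $i$th vectors of these bases. In the Hermitian case, this construction realizes every signature $(p',q')$ of $E$ with
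\begin{equation}\label{signature}
p'+q'=nr,\qquad r\le p'\le p,\qquad r\le q'\le q .
\end{equation}
Each of them persists on an open set of samples. No other signature is possible, since $E$ contains $U_1$.

By Witt's theorem, the samples whose span has a given isometry type fibre over the homogeneous space of such spans. The fibre is an open set of samples in $E$. By Fubini's theorem and the case $nr=m$ of Lemma~\ref{count}, the stabilizer of the $U_i$ in the isometry group of $E$ is almost surely compact. Every isometry of $W$, extended by the identity on $E$, fixes the flags. So $H$ is compact exactly when the isometry group of $W$ is compact, that is, when $W$ has no nonzero isotropic vector.

For complex symmetric and quaternionic skew-Hermitian forms, this means $\dim W\le1$. For Hermitian forms it means $p'=p$ or $q'=q$, and the assertions follow from \eqref{signature}.
\end{proof}

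\begin{lemma}\label{typeA}
No size $n\ge5$ is critical for a flag manifold of $\mathrm{SL}_m(\R)$ or $\mathrm{SL}_m(\HH)$.
\end{lemma}
\begin{proof}
A sample is a representation of a star-shaped quiver with $n$ equal arms. Let $V$ be its complexification if $\F=\R$, and the underlying complex representation if $\F=\HH$. Then $\End V=\A\otimes_\R\C$. The real samples are Zariski dense, so $\dim\End V$ almost surely takes the least value possible for the dimension vector of $V$.

Suppose that $\pi_n>0$. By Example~\ref{linear}, there is such a sample with $\A=\R$, $\C$ or $\HH$. If $\A=\R$, then $\pi_n=1$.

Otherwise, the eigenspaces of a square root of $-1$ in $\A$ give $V=V_1\oplus V_2$, with $\End V_j=\C$. The real or quaternionic structure exchanges the summands, so they have the same dimension vector $\beta$. A nonsplit extension of one by the other would have a smaller endomorphism algebra than $V$. Hence $\Ext^1(V_1,V_2)=0$, and the Euler form satisfies
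\[
\langle\beta,\beta\rangle=\dim\Hom(V_1,V_2).
\]

If $\A=\HH$, this number is $1$. Then $\dim\Ext^1(V,V)=4-\langle2\beta,2\beta\rangle=0$, so $V$ has a dense orbit. By the Noether--Deuring theorem almost all samples are isomorphic, and $\pi_n=1$.

If $\A=\C$, then $\langle\beta,\beta\rangle=0$. Being the dimension vector of an indecomposable representation, $\beta$ is a root \cite{kac80}. The Weyl orbit of a positive isotropic root contains exactly one antidominant vector, and the support of this vector is an extended Dynkin diagram \cite[Propositions 5.2 and 5.7]{kac}. The permutations of the arms fix $\beta$ and normalize the Weyl group, so they fix this vector. Its support is thus a star with $n$ equal arms, which forces $n\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{classification}]
Corollary~\ref{cor}, Proposition~\ref{forms} and Lemma~\ref{typeA} cover the complex groups and the classical groups. For a complex exceptional group of adjoint type, six generic conjugates of a maximal parabolic subgroup have trivial intersection \cite[Theorem 1]{BGS}. The same then holds for every proper parabolic subgroup. By Zariski density, $\h=0$ almost surely for every real form when $n\ge6$. Theorem~\ref{main} gives $\pi_n=1$.
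\end{proof}

\section{The phase transition}\label{transition}
We now take a Hermitian form of signature $(p,q)$ over $\F=\R$, $\C$ or $\HH$, with $r\le q\le p$. The rank of the symmetric space is $q$.

\begin{theorem}\label{phase}
Fix $\varepsilon>0$, and let $n_*$ be given by \eqref{nstar}. As $q\to\infty$, uniformly in $p$, $r$ and $n\ge5$,
\[
\pi_n\to0\quad\text{if }n\le(1-\varepsilon)n_*,\qquad
\pi_n\to1\quad\text{if }n\ge(1+\varepsilon)n_* .
\]
\end{theorem}

The square root in \eqref{nstar} lies between $1-r/q$ and $1-r/2p-r/2q$. Hence
\begin{equation}\label{bounds}
2q\le rn_*\le\frac{4pq}{p+q}\le\min(4q,\,p+q),
\end{equation}
and $rn_*\sim4pq/(p+q)$ when $r/q\to0$. For instance, if $r=1$ and $p=3q$ with $q$ large, all sizes from $q+1$ to $4q-2$ are critical, and the transition occurs near $3q$.

Write the form as $|u|^2-|v|^2$ on $\F^p\oplus\F^q$, and suppose that $N=nr<p+q$. A uniform isotropic $r$-plane is the range of $\binom{X_i}{Y_i}$, where $X_i\in\F^{p\times r}$ and $Y_i\in\F^{q\times r}$ are independent uniform matrices with orthonormal columns. Put
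\begin{gather*}
X=(X_1,\dots,X_n),\qquad Y=(Y_1,\dots,Y_n),\\
A=X^*X,\qquad B=Y^*Y,\qquad R=Y(A+B)^{-1}Y^* .
\end{gather*}
The matrix $I-R$ is the compression to $\F^q$ of the Euclidean projection onto $W$. So its norm is the maximum of $|v|^2$ on the Euclidean unit sphere of $W$. Let $\Ev_+$ and $\Ev_-$ be the events that $W$ is positive definite and negative definite. Then
\begin{equation}\label{half}
\Ev_+=\{\lambda_{\min}(R)>1/2\}.
\end{equation}
The event $\Ev_-$ is obtained by exchanging $p$ and $q$. For this reason, the next lemma assumes no order between them.

\begin{lemma}\label{edge}
Let $p,q\to\infty$, with $n$ either constant or tending to infinity. Suppose that
\[
N/p\to a,\qquad N/q\to b,\qquad r/p\to\rho,\qquad r/q\to\sigma,
\]
where $0\le a<\infty$, $1<b<\infty$, $\rho<1$, $\sigma<1$ and $1/a+1/b>1$. Then $\lambda_{\min}(R)$ tends in probability to $\lambda/(1+\lambda)$, where
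\[
\lambda=\max_{1/b\le x\le1}\phi(x),\qquad
\phi(x)=\frac{y(1-\rho y)(bx-1)}{x(1-\sigma x)(1-ay)},\quad y=1-x .
\]
\end{lemma}
\begin{proof}
We use standard free probability \cite{NS}, together with the following theorem \cite{FSW}. Independent GOE matrices, together with finitely many disjoint coordinate projections of sum $I$ and positive limiting traces, converge \emph{strongly}. This means that the normalized trace and the norm of every polynomial in them converge to those of the corresponding element of the free product, whose trace is faithful. Strong convergence extends to constant matrix coefficients and to continuous functional calculus. Taking blocks, it covers rectangular Gaussian matrices of comparable sizes over all three fields.

\smallskip
\emph{The limiting operators.} Write $X_i=Z_i(Z_i^*Z_i)^{-1/2}$ with $Z_i$ Gaussian, and similarly for $Y_i$. If $n$ is constant, the spectra of the $Z_i^*Z_i/p$ stay in a compact subset of $(0,\infty)$, because $\rho<1$. If $n\to\infty$, then $r/p\to0$ and $n=O(p)$. The usual Gaussian singular value bounds then give $\max_i\|Z_i^*Z_i/p-I\|\to0$, so that $X$ may be replaced by $(Z_1,\dots,Z_n)/\sqrt p$. If $a=0$, then $\|A-I\|\to0$. In every case the pair $(A,Y)$ converges strongly.

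We keep the letters $A$, $B$ for the limits, and write $\tau$ for the limit of $N^{-1}\tr$. The limits $A$ and $B$ are free. This is trivial if $a=0$, and it is the freeness of independent Wishart matrices if $n\to\infty$. For constant $n$, the two matrices are independent and invariant under block diagonal unitary conjugation. So they are asymptotically free with amalgamation over the block scalar matrices \cite{BG}. The blocks are exchangeable, so the conditional expectation of a polynomial in $A$, or in $B$, is a scalar. Amalgamated freeness therefore gives ordinary freeness.

Apart from zeros, $A$ has the eigenvalues of $\sum_iX_iX_i^*$. For $a>0$, the limiting law of this sum has $S$-transform $(1+w/n)/(a+w)$. It is the law of a sum of $n$ free projections, or the Marchenko--Pastur law when $n=\infty$. Equivalently, for $\omega>0$,
\begin{equation}\label{lawA}
y=\tau\bigl(A(A+\omega)^{-1}\bigr)\quad\Longrightarrow\quad\omega=\frac{(1-y)(1-ay)}{y(1-\rho y)} .
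\end{equation}
This holds for $a=0$ as well, and it holds for $B$ with $(b,\sigma)$ in place of $(a,\rho)$.

Letting $\omega\to0$, we see that the supports of $A$ and $B$ have traces $\min(1,1/a)$ and $1/b$. These add up to more than $1$. So $A+B$ dominates a positive multiple of the sum of two free projections of total trace greater than $1$. Such a sum is invertible. Hence $R$ converges strongly, and $\lambda_{\min}(R)$ tends to the lower edge of its limiting law.

\smallskip
\emph{An equation for this law.} Let $\nu$ be its image in $[0,\infty]$ under $t\mapsto t/(1-t)$. The nonzero eigenvalues of $R$ are those of $(A+B)^{-1}B$. So, for $z<0$,
\begin{equation}\label{stieltjes}
x(z):=\tau\bigl(B(B-zA)^{-1}\bigr)=\frac1b\Bigl(1+z\int\frac{d\nu(l)}{l-z}\Bigr).
\end{equation}
Put $x=x(z)\in(0,1)$, $y=1-x$ and $g=\tau((B-zA)^{-1})>0$. By Biane's subordination theorem \cite{biane}, the conditional expectation of a resolvent of a free sum, given one summand, is a resolvent of that summand. Let the spectral parameter tend to $0$, which lies outside the spectrum of $B-zA$. We obtain real numbers $\omega,\omega'$ with
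\[
\mathbb E\bigl[(B-zA)^{-1}\mid B\bigr]=(B+\omega)^{-1},\qquad
\mathbb E\bigl[(B-zA)^{-1}\mid A\bigr]=(\omega'-zA)^{-1}.
\]
Multiply these by $B$ and $-zA$ respectively, and take traces. This gives $\omega=y/g$ and $\omega'=x/g$. Now \eqref{lawA}, applied to $B$ at $\omega$ and to $A$ at $-\omega'/z$, gives
\[
\frac1g=\frac{1-bx}{x(1-\sigma x)}=-z\,\frac{1-ay}{y(1-\rho y)} .
\]
Thus $\phi(x(z))=z$ for all $z<0$.

\smallskip
\emph{The lower edge.} The function $\phi$ has no pole on $[1/b,1]$, is positive inside this interval, and has simple zeros at its ends. It takes each positive value at most twice there, counted with multiplicity. Indeed, if $\rho\sigma=0$, its degree is at most two. Otherwise its degree is at most three, and it takes every positive value on the arc from the pole $1/\sigma$ through $\infty$ to the zero $1-1/\rho$. It follows that $\phi'>0$ from $1/b$ up to the point where $\phi$ reaches $\lambda$.

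As $z\uparrow0$, the value $x(z)$ tends to a zero of $\phi$ in $[0,1/b]$, which must be $1/b$. So $x(z)$ is the branch of $\phi^{-1}$ through $1/b$. This branch continues analytically, with real values, along $[0,\lambda)$. Its derivative is unbounded at $\lambda$. By \eqref{stieltjes} and Stieltjes inversion, the lower edge of $\nu$ is $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{phase}]
It suffices to show that every sequence of admissible parameters with $q\to\infty$ has a subsequence along which the assertion holds. By Proposition~\ref{forms} and \eqref{bounds}, we may assume that $N<p+q$. Then $\pi_n$ is the probability of $\Ev_+\cup\Ev_-$. Both events increase with $n$ and with $r$, since adding subspaces or columns shrinks $W$.

In the supercritical case, first lower $n$ to $\lceil(1+\varepsilon)n_*\rceil$. In both cases $N=O(q)$ by \eqref{bounds}. We may thus assume that $n$ is constant or tends to infinity, and that the limits $a,b,\rho,\sigma$ and $\theta=\lim n/n_*$ exist.

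We may also change $N$ by a factor close to $1$, keeping $\theta$ on the same side of $1$. This is done through $n$ if $n\to\infty$, and through $r$ otherwise. If $\theta>1$, we decrease $N$, so that $\rho\le\sigma<1$ and $1/a+1/b>1$. If $\theta<1$, these inequalities already hold, by $n_*>5$ and \eqref{bounds}. In that case we increase $N$ slightly if necessary, so that $a\ne1$ and $b\ne1$.

Put $\gamma=\sqrt{(1-\rho)(1-\sigma)}$. Then $a\sigma=b\rho$, and \eqref{nstar} gives
\[
a+b-a\sigma=2\theta(1+\gamma).
\]
On $[1/b,1]$, the number $1-\phi(x)$ has the sign of
\begin{align*}
Q(x)&=x(1-\sigma x)(1-ay)+y(1-\rho y)(1-bx)\\
&=1-\sigma x^2-\rho y^2-(a+b-a\sigma)xy\\
&=\bigl(x\sqrt{1-\sigma}-y\sqrt{1-\rho}\bigr)^2+2(1+\gamma)(1-\theta)xy .
\end{align*}

Suppose that $\theta>1$. Then $b>2$ by \eqref{bounds}. As $\rho\le\sigma<1$, the square vanishes at some $x\in[1/2,1)$, and there $Q(x)<0$. So $\lambda>1$. By Lemma~\ref{edge} and \eqref{half}, the probability of $\Ev_+$ tends to $1$.

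Suppose that $\theta<1$. If $b<1$, then $R$ is singular and $\Ev_+$ is impossible. If $b>1$, then $Q>0$ on $[1/b,1]$. So $\lambda<1$, and the probability of $\Ev_+$ tends to $0$. This argument did not use $q\le p$, so it applies to $\Ev_-$ as well.
\end{proof}

\begin{example}
The rank has to grow for the transition to be sharp. Take $\F=\R$, $q=2$ and $r=1$, fix $n\ge5$, and let $p\to\infty$. Then $A\to I$, and \eqref{half} becomes the condition $YY^*>I$. The eigenvalues of $YY^*$ are $(n\pm L_n)/2$, where $L_n$ is the length of a sum of $n$ independent uniform unit vectors in the plane. Hence \emph{$\pi_n$ tends to the probability that $L_n<n-2$, which lies strictly between $0$ and $1$.}
\end{example}

\begin{thebibliography}{99}
\bibitem{AA} A. Albert and J. A. Anderson, On the existence of maximum likelihood estimates in logistic regression models, \emph{Biometrika} 71 (1984).
\bibitem{AKRS} C. Am\'endola, K. Kohn, P. Reichenbach and A. Seigal, Invariant theory and scaling algorithms for maximum likelihood estimation, \emph{SIAM J. Appl. Algebra Geom.} 5 (2021).
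\bibitem{AMR} C. Auderset, C. Mazza and E. A. Ruh, Grassmannian estimation, arXiv:0809.3697.
\bibitem{BK} P. Belkale and S. Kumar, Eigenvalue problem and a new product in cohomology of flag varieties, \emph{Invent. Math.} 166 (2006).
\bibitem{BG} F. Benaych-Georges, Rectangular random matrices, related convolution, \emph{Probab. Theory Related Fields} 144 (2009).
\bibitem{biane} P. Biane, Processes with free increments, \emph{Math. Z.} 227 (1998).
\bibitem{BL} P. B\"urgisser and A. Lerario, Probabilistic Schubert calculus, \emph{J. Reine Angew. Math.} 760 (2020).
\bibitem{BGS} T. C. Burness, R. M. Guralnick and J. Saxl, On base sizes for algebraic groups, \emph{J. Eur. Math. Soc.} 19 (2017).
\bibitem{CS} E. J. Cand\`es and P. Sur, The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression, \emph{Ann. Statist.} 48 (2020).
\bibitem{chikuse} Y. Chikuse, The matrix angular central Gaussian distribution, \emph{J. Multivariate Anal.} 33 (1990).
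\bibitem{CM} C. Ciobotaru and C. Mazza, Consistency and asymptotic normality of M-estimates of scatter on Grassmann manifolds, \emph{J. Multivariate Anal.} 190 (2022).
\bibitem{DM} H. Derksen and V. Makam, Maximum likelihood estimation for matrix normal models via quiver representations, \emph{SIAM J. Appl. Algebra Geom.} 5 (2021).
\bibitem{DKH} M. Drton, S. Kuriki and P. Hoff, Existence and uniqueness of the Kronecker covariance MLE, \emph{Ann. Statist.} 49 (2021).
\bibitem{FSW} Z. Fan, Y. Sun and Z. Wang, Principal components in linear mixed models with general bulk, \emph{Ann. Statist.} 49 (2021).
\bibitem{FR} R. Fl\"uge and E. A. Ruh, Barycenter and maximum likelihood, \emph{Differential Geom. Appl.} 24 (2006).
\bibitem{kac80} V. G. Kac, Infinite root systems, representations of graphs and invariant theory, \emph{Invent. Math.} 56 (1980).
\bibitem{kac} V. G. Kac, \emph{Infinite Dimensional Lie Algebras}, 3rd ed., Cambridge University Press, 1990.
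\bibitem{KLM} M. Kapovich, B. Leeb and J. Millson, Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity, \emph{J. Differential Geom.} 81 (2009).
\bibitem{king} A. D. King, Moduli of representations of finite dimensional algebras, \emph{Quart. J. Math.} 45 (1994).
\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.
\bibitem{popov} V. L. Popov, Stability criteria for the action of a semisimple group on a factorial manifold, \emph{Math. USSR-Izv.} 4 (1970).
\bibitem{SK} M. Sato and T. Kimura, A classification of irreducible prehomogeneous vector spaces and their relative invariants, \emph{Nagoya Math. J.} 65 (1977).
\bibitem{schofield} A. Schofield, General representations of quivers, \emph{Proc. London Math. Soc.} 65 (1992).
\bibitem{tyler} D. E. Tyler, A distribution-free M-estimator of multivariate scatter, \emph{Ann. Statist.} 15 (1987).
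\end{thebibliography}
\end{document}
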